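\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amstext}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}

\numberwithin{equation}{section}

\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\mbbR}{\mathbb{R}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\pa}{\mathrm{pa}}

\title[Logarithmic independence for neural networks]
{Logarithmic independence suffices for multilayer feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

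\begin{abstract}
We consider feedforward neural networks with a fixed number of layers, at most $N$ neurons in each layer and
arbitrary weights, in which neurons are activated by uniformly continuous aggregation functions such as the
average, maximum or median. Roughly formulated, the main result is that such a network sees only the statistics
of order $O(\log N)$ of its input. If the input values have a density whose support is an interval and every
$C\log N$ of them are independent, then the output has almost the same distribution as under full independence.
The order $\log N$ is optimal. In contrast with the situation for Boolean circuits, the power of the logarithm does
not grow with the number of layers. The result extends to inputs generated by contractive Bayesian networks and
to approximate agreement of the statistics, where it proves the prediction of the low-degree method for these
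networks. The same proof shows that the threshold of a monotone formula of size $M$ and any depth is
preserved by $O(\log M)$-wise independence.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Someone who wants to predict or explain the output of a large neural network (NN) rarely knows the joint
distribution of all its input neurons. What can be observed, or reasonably assumed, is how small groups of input
neurons behave. So it is a basic question how much one must know about the input in order to know the
distribution of the output.

Koponen \cite{Kop} studied the prediction of the output from partial information for NNs with a fixed number of
layers, polynomial width, and activation functions given by continuous aggregation functions.
Her theorem says that the output concentrates around a single number if the input values are independent and
identically distributed and all neurons of a layer have nearly the same distribution of incoming weights.
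She names two main directions for further work: input neurons that are not independent, and weights that are
not uniform in this sense.

Here we take both steps at once. With arbitrary weights the output need not concentrate, so the task is to
identify its distribution. We show that it is determined by the joint behaviour of
{\em logarithmically many} input neurons at a time. All values and weights belong to $[-\mfm, \mfm]$ for a fixed
$\mfm \geq 1$.

\medskip

\noindent
{\bf Main result, in a simplified formulation.} {\em
Fix the number of layers, the activation functions, and a probability density on $[-\mfm, \mfm]$ whose support is
an interval. For every $\varepsilon > 0$ there are $C, c > 0$ such that the following holds for every NN with at most
$N$ neurons in each layer, whatever its weights are. Let $X$ and $X'$ be random inputs all of whose
coordinates have the given density. Suppose that the coordinates of $X$ are independent and that every $t$
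coordinates of $X'$ are independent, where $t \geq C\log N$. Then, for all $a \leq b$,
\[
\mbbP\big(\Out(X') \in [a, b]\big) \ \leq \
\mbbP\big(\Out(X) \in (a - \varepsilon, b + \varepsilon)\big) + e^{-ct},
\]
where $\Out$ is the value of the output neuron.
}

\medskip

\noindent
The precise statement, Theorem~\ref{main}, is stronger in two ways.
The coordinates of $X$ may themselves be dependent, as for an image in which each pixel is generated
from earlier neighbouring pixels.
And the statistics of order $t$ of $X'$ need only agree approximately with those of $X$, as measured by the
{\em low-degree likelihood ratio}. Corollary~\ref{explanation} adds that, when $X$ is as above, a bounded number of
input neurons explain the output, and the same neurons do so for all admissible $X'$.

The order $\log N$ is needed already for three layers (Example~\ref{log needed}).
That it suffices for any number of layers may be unexpected, because these NNs can simulate Boolean circuits of
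bounded depth, and circuits of depth $d$ can require independence of order $(\log N)^{d-1}$.
Indeed the theorem is false if the support of the density has a gap, and also if $\varepsilon = 0$
(Example~\ref{interval needed}).

The proof has three steps.
First, if two inputs $x$ and $y$ give clearly different outputs, then the difference can be traced back through the
layers to one input neuron, and this sorts the pairs $(x, y)$ into polynomially many product sets.
Second, we move every coordinate of the input slightly at random. This is too little to produce a pair in one of the
product sets, but enough to turn every bounded function into one of low degree, up to an exponentially small error.
Third, we combine the two facts into a sum of squares, of degree $t$, which is pointwise at least the indicator of
the event in question and has almost the right expectation.
The number of layers affects only the number of product sets. Polynomials are never composed with each other, which
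is why their degrees do not multiply.

The argument also gives a result about Boolean functions, Theorem~\ref{formulas}: for a monotone formula with $M$
leaves, $O(\varepsilon^{-1}\log M)$-wise independent bits behave like independent bits, up to a change of their
mean by a factor $1 + \varepsilon$.

\subsection*{Related work and further research}

Bazzi \cite{Baz}, for depth two, and Braverman \cite{Bra} proved that Boolean circuits of size $N$ and constant
depth $d$ cannot distinguish polylogarithmic independence from full independence.
By \cite{Tal, HS} the order $(\log N)^{3d + O(1)}$ suffices for constant error.
These theorems can be applied to NNs built from maxima and minima, and then give a power of $\log N$ that grows with
the number of layers. They do not cover medians, which correspond to majority gates.
For formulas with $M$ leaves and unrestricted depth, the general bound that we know of is $O(\sqrt{M})$,
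which follows from \cite{Rei}. None of these results needs a perturbation by $\varepsilon$. Our point is that
allowing one changes the answer.
Particular monotone properties under limited independence are studied in \cite{AN, BGP}.

The low-degree method \cite{BHK, Hop} predicts that efficient, noise tolerant tests cannot distinguish two
distributions that polynomials of about logarithmic degree cannot distinguish. Several general formulations of this
prediction are false \cite{HW, BHJK}. Theorem~\ref{main} proves it for the NNs considered here.
For fully independent inputs, Corollary~\ref{explanation}(b) is a special case of a theorem of Austin \cite{Aus},
which we use.

Our proof borrows several ideas. Tracing a difference to an input is the game of Karchmer and Wigderson \cite{KW}.
Testing its product sets against a matrix that is negligible on each of them is a method for lower bounds
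on monotone formulas \cite{Raz, PR}; see also \cite{She}. Our test matrix is a low-degree truncation of a coupling,
in the spirit of \cite{BHK}. Noise is combined with bounded independence in \cite{HLV}, and low-degree approximations
are transferred to dependent distributions in \cite{CGMV}. Lemma~\ref{smoothing}(b) adapts a complex analytic
argument of the kind used in \cite{MN, EI}. The main new step is Lemma~\ref{sandwich}.

Two questions are left open. For nonexpansive NNs our bound is polynomial in the number of layers
(Remark~\ref{depth}), and we do not know whether it can be made independent of that number. The Boolean version of
this question is whether Theorem~\ref{formulas} has an analogue for monotone circuits. It would also be
interesting to allow undirected graphical models in place of Bayesian networks.

\subsection*{Preliminaries}

We write $[n] := \{1, \ldots, n\}$, and $\log$ is the natural logarithm. All sets and functions are Borel.
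For $I \subseteq \mbbR$, $I^\varepsilon$ is the set of reals at distance less than $\varepsilon$ from $I$.
For a vector $x$, $\|x\|_\infty := \max_j |x_j|$ and $x_J := (x_j)_{j \in J}$.
For a random variable $Z$, $\|Z\|_r := (\mbbE|Z|^r)^{1/r}$.
A {\em rectangle} is a set of the form $A \times B$.

Let $\mcP_t$ be the space of finite sums of real functions of $x = (x_1, \ldots, x_n)$, each of which depends on at
most $t$ coordinates and is bounded in absolute value by a polynomial. We think of its members as having degree at most
$t$. Note that $\mcP_s \cdot \mcP_t \subseteq \mcP_{s+t}$.
For probability measures $\mu$ and $\nu$ on $[-\mfm, \mfm]^n$, let $\alpha_t(\nu, \mu)$ be the least
$\alpha \geq 0$ such that
\begin{equation}\label{alpha}
\big|\mbbE_\nu U - \mbbE_\mu U\big| \ \leq \ \alpha \, (\mathrm{Var}_\mu U)^{1/2} \quad \text{ for all } U \in \mcP_t,
\end{equation}
or $\infty$ if there is none. Thus $\alpha_t(\nu, \mu) = 0$ if and only if every $t$ coordinates have the same
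joint distribution under $\nu$ as under $\mu$. If $\nu$ has a density in $L^2(\mu)$, then $1 + \alpha_t(\nu, \mu)^2$
is the squared norm of its projection to the closure of $\mcP_t$, the low-degree likelihood ratio of \cite{Hop}.

A {\em monotone formula} is built from Boolean variables by $\wedge$ and $\vee$. Its {\em leaves} are the
occurrences of variables. We need two classical facts.

\begin{lem}\label{classical}
(a) {\rm \cite{KW, Raz}} If $\Phi$ is a monotone formula with $M$ leaves, then
$\Phi^{-1}(1) \times \Phi^{-1}(0)$ is a disjoint union of at most $M$ rectangles, for each of which there is $j$
such that $x_j = 1$ and $y_j = 0$ for all its members $(x, y)$.\\
(b) {\rm \cite{AKS, Val}} There is an absolute constant $c_0$ such that, for $1 \leq r \leq \ell$, the property
``at least $r$ of $\ell$ bits are 1'' is expressed by a monotone formula with at most $(\ell + 1)^{c_0}$ leaves.
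\end{lem}

\section{Aggregation functions}\label{Aggregation functions}

\noindent
Let $[-\mfm, \mfm]^{fin}$ be the set of finite nonempty sequences in $[-\mfm, \mfm]$.

\begin{defin}\label{aggregation}
An {\em aggregation function} is a map $F : [-\mfm, \mfm]^{fin} \to [-\mfm, \mfm]$ whose value does not depend on
the order of the entries. It is {\em uniformly continuous} if for every $\varepsilon > 0$ there is
$\delta_F(\varepsilon) > 0$ such that $|F(q) - F(q')| < \varepsilon$ whenever $q$ and $q'$ have the same length and
$\|q - q'\|_\infty < \delta_F(\varepsilon)$.
\end{defin}

\noindent
This is the first of the two conditions in Koponen's definition of a continuous aggregation function \cite{Kop}.
We do not need the second. So besides the average, maximum and minimum we allow the median, all other order
statistics and trimmed means, as well as any of these followed by a continuous function.

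The next definition says that a difference in the value of a function can be attributed to a single coordinate
after distinguishing a limited number of cases.

\begin{defin}\label{traceable}
Let $f : [-\mfm, \mfm]^n \to \mbbR$. A rectangle $A \times B$, where $A, B \subseteq [-\mfm, \mfm]^n$, is
{\em $\varepsilon$-separated by $f$} if $|f(x) - f(y)| \geq \varepsilon$ for all $x \in A$ and $y \in B$.
We call $f$ {\em $(\varepsilon, \delta, M)$-traceable} if every rectangle that is $\varepsilon$-separated by $f$ is
a disjoint union of at most $M$ rectangles, each of which is $\delta$-separated by one of the coordinate
functions $x \mapsto x_j$.
\end{defin}

\begin{lem}\label{aggregation is traceable}
Let $F$ be a uniformly continuous aggregation function, let $\varepsilon > 0$ and let
$0 < 2h < \delta_F(\varepsilon)$. For every $\ell$, the restriction of $F$ to $[-\mfm, \mfm]^\ell$ is
\[
\big(\varepsilon, \ \delta_F(\varepsilon) - 2h, \ (\ell + 1)^{4\mfm/h + 4 + c_0}\big)\text{-traceable.}
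\]
\end{lem}

\noindent
{\bf Proof.}
The {\em type} of a sequence is the multiset obtained by rounding each entry down to a multiple of $h$.
There are at most $(\ell + 1)^{2\mfm/h + 2}$ types.
Given a rectangle that is $\varepsilon$-separated by $F$, split both factors according to type.
It suffices to divide each nonempty resulting rectangle $A \times B$ into $(\ell + 1)^{c_0}$ suitable rectangles.

Pick $q \in A$ and $q' \in B$, and write $q_{(r)}$ for the $r^{th}$ largest entry of $q$.
As $F$ is unchanged by sorting and $|F(q) - F(q')| \geq \varepsilon$, there is $r$ with
$|q_{(r)} - q'_{(r)}| \geq \delta_F(\varepsilon)$. By symmetry we may assume that $q_{(r)} > q'_{(r)}$.
Let
\[
a := h\lfloor q_{(r)}/h \rfloor \quad \text{ and } \quad b := h\lfloor q'_{(r)}/h \rfloor + h,
\quad \text{ so } \quad a - b \geq \delta_F(\varepsilon) - 2h.
\]
All sequences in $A$ have the type of $q$, so they have at least $r$ entries that are $\geq a$.
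Likewise, all sequences in $B$ have fewer than $r$ entries that are $\geq b$.
Map a sequence in $A$ to the bit string that marks its entries $\geq a$, and a sequence in $B$ to the bit string
that marks its entries $\geq b$. The formula of Lemma~\ref{classical}(b) is true on the former strings and false on
the latter. Take the inverse images of the rectangles given by Lemma~\ref{classical}(a).
They partition $A \times B$, and for each of them there is a coordinate which is $\geq a$ on the first factor and
$< b$ on the second.
\hfill $\square$

\section{Model theoretic representation}\label{Model theoretic representation}

\noindent
Fix $\rho \geq 2$, uniformly continuous aggregation functions $F_2, \ldots, F_\rho$, and continuous functions
$g_2, \ldots, g_\rho : [-\mfm, \mfm]^2 \to [-\mfm, \mfm]$. We call these data the {\em design}.
As in \cite{Kop}, an NN is represented by a finite structure $\mcB$ with unary relation symbols
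$L_1, \ldots, L_\rho$ for the layers and a binary symbol $E$, interpreted as a function into $[-\mfm, \mfm]$,
for the weights. For $N \geq 2$ we say that $\mcB$ is an {\em NN of width at most $N$} if the following hold.

\begin{enumerate}
\item[(A1)] The layers partition the domain. The first layer is $[n]$ and the last has a single member,
the output neuron.

\item[(A2)] Every layer is nonempty and has at most $N$ members.

\item[(A3)] On input $x \in [-\mfm, \mfm]^n$, the neuron $j \in [n]$ has the value $v_j(x) := x_j$. If $b$ belongs to
layer $i \geq 2$ and $a_1, \ldots, a_\ell$ enumerates layer $i-1$, then $b$ has the value
\[
v_b(x) := F_i\Big(g_i\big(v_{a_1}(x), E^\mcB(a_1, b)\big), \ldots, g_i\big(v_{a_\ell}(x), E^\mcB(a_\ell, b)\big)\Big).
\]
\end{enumerate}

\noindent
The value of the output neuron is denoted $\Out(x)$. There is no condition on the weights. In the setting of
\cite{Kop}, $N$ is bounded by a polynomial in $n$, so $\log N = O(\log n)$.

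We will compare an arbitrary input distribution $\nu$ with a reference distribution $\mu$.
Fix an integer $\Delta \geq 0$, a number $\theta \in [0, 1)$ and a nondecreasing function $\omega$ with
$\lim_{s \to 0}\omega(s) = 0$.

\begin{enumerate}
\item[(A4)] $\mu$ is the distribution of $X = (X_1, \ldots, X_n)$, where $X_j = Q_j(\xi_j, X_{\pa(j)})$.
Here $\xi_1, \ldots, \xi_n$ are independent and uniform on $[0, 1]$, the set $\pa(j) \subseteq \{1, \ldots, j-1\}$ has at
most $\Delta$ members, and $Q_j : [0, 1] \times [-\mfm, \mfm]^{\pa(j)} \to [-\mfm, \mfm]$ is strictly increasing in its
first argument and satisfies
\[
|Q_j(u, z) - Q_j(u', z')| \ \leq \ \omega(|u - u'|) + \theta\|z - z'\|_\infty.
\]
\end{enumerate}

\noindent
In other words, $\mu$ is given by a contractive Bayesian network of bounded indegree and any depth, and $Q_j$ is a
conditional quantile function. The case $\Delta = 0$ includes independent coordinates with a fixed density whose
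support is an interval. With $\Delta = 2$ one can let each pixel of a grid depend on the pixels above it and to
its left.

\begin{theor}\label{main}
For every $\varepsilon > 0$ there are $C, c > 0$, depending only on $\varepsilon$, $\mfm$, the design, $\Delta$,
$\theta$ and $\omega$, such that the following holds.
Let $\mcB$ be an NN of width at most $N$, let $\mu$ satisfy (A4), let $t \geq C\log N$, and let $\nu$ be any
probability measure on $[-\mfm, \mfm]^n$ with $\alpha := \alpha_t(\nu, \mu) < \infty$.
Then, for every $I \subseteq \mbbR$,
\begin{equation}\label{main inequality}
\nu(\Out \in I) \ \leq \ p + \alpha\sqrt{p} + (1 + \alpha)e^{-ct},
\quad \text{ where } \ p := \mu(\Out \in I^\varepsilon).
\end{equation}
In particular, if every $t$ input neurons have the same joint distribution under $\nu$ as under $\mu$, then
$\nu(\Out \in I) \leq \mu(\Out \in I^\varepsilon) + e^{-ct}$.
\end{theor}

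\noindent
As $I$ is arbitrary, the last inequality says that the two output distributions have Prokhorov distance at most
$\max(\varepsilon, e^{-ct})$. Part~(a) of the next corollary carries any concentration result for $\mu$, such as
that of \cite{Kop}, over to dependent inputs. Part~(b) replaces concentration when the weights are arbitrary.

\begin{cor}\label{explanation}
For all $\varepsilon > 0$ and $\alpha < \infty$ there are $C$ and $\eta > 0$, and in (b) also $\kappa$, such that the
following hold for every NN of width at most $N$ and every $\mu$ satisfying (A4).
Call $\nu$ {\em admissible} if $\alpha_t(\nu, \mu) \leq \alpha$ for some $t \geq C\log N$.
\begin{itemize}
\item[(a)] If $\psi \in \mbbR$ and $\mu(|\Out - \psi| > \varepsilon/2) \leq \eta$, then
$\nu(|\Out - \psi| > \varepsilon) \leq \varepsilon$ for all admissible $\nu$.

\item[(b)] Suppose that under $\mu$ the coordinates are independent with a fixed density whose support is an interval.
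Then there are a set $J$ of at most $\kappa$ input neurons and a continuous function $H$ such that
\[
\nu\big(\{x : |\Out(x) - H(x_J)| > \varepsilon\}\big) \leq \varepsilon \quad \text{ for all admissible } \nu.
\]
\end{itemize}
The constants do not depend on $n$, $N$ or the weights.
\end{cor}

\noindent
To state the Boolean counterpart of Theorem~\ref{main}, let $\pi_p(\Phi)$ be the probability that $\Phi$ is true when
its variables are independent bits with mean $p$.

\begin{theor}\label{formulas}
Let $\Phi$ be a monotone formula with $M$ leaves, let $\varepsilon > 0$ and let $0 < p < 1/(1 + \varepsilon)$.
Let $X'$ be a random bit string in which every bit has mean $p$ and every $2k + 1$ bits are independent. Then
\[
\pi_{p/(1+\varepsilon)}(\Phi) - 7M(1 + \varepsilon)^{-k/2} \ \leq \ \mbbP\big(\Phi(X') = 1\big) \ \leq \
\pi_{(1+\varepsilon)p}(\Phi) + 7M(1 + \varepsilon)^{-k/2}.
\]
\end{theor}

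\noindent
For instance, the existence of a path between two given vertices of a graph with $v$ vertices is expressed, by repeated
squaring, by a monotone formula with $v^{O(\log v)}$ leaves. So in every such graph, directed or not,
$O(\varepsilon^{-1}\log^2 v)$-wise independent percolation has the same connection thresholds as independent
percolation, up to a factor $1 + \varepsilon$.

In the following examples $\mfm = 1$.

\begin{exam}\label{log needed} {\bf (The necessity of logarithmic independence)}
Divide $n = k8^k$ input neurons into $8^k$ blocks of size $k$, and let $\Out(x)$ be the maximum over all blocks of the
minimum within the block. This is an NN with 3 layers and width $n$. Take $F_2 = \min$ and $g_2(v, w) = \max(v, w)$,
with weight $-1$ from the block of a neuron and weight $1$ from elsewhere, and take $F_3 = \max$ and $g_3(v, w) = v$.
If $\mu$ is uniform on $[-1, 1]^n$, then
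\[
\mu(\Out < 1/2) = (1 - 4^{-k})^{8^k} \leq e^{-2^k}.
\]
Let $\nu$ be $\mu$ conditioned on every block having an odd number of negative values. Any $k - 1$ coordinates are
still independent and uniform, but $\Out \leq 0$ with probability 1. So for large $k$ the
inequality~\eqref{main inequality} fails with $\varepsilon = 1/2$ and $t = k - 1 \sim \frac{1}{3}\log_2 n$.
\end{exam}

\begin{exam}\label{interval needed} {\bf (The necessity of a connected support and of $\varepsilon$)}
Let $s(v) := \max(-1, \min(1, 2v))$, and let every $g_i$ be a continuous function with $g_i(v, \pm 1) = \pm 1$ and
$g_i(v, \pm\frac12) = \pm s(v)$. Read positive values as true and negative values as false. With $F_2 = F_4 = \max$ and
$F_3 = \min$ we can then simulate any disjunction of conjunctions of clauses.
Such a circuit of size polynomial in $n$ computes the parity of $k^2$ bits, where $k = \lfloor \log_2 n \rfloor$:
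it guesses the parities of $k$ groups of $k$ bits, and checks each guess by at most $2^k$ clauses.

Let the coordinates be independent with a symmetric density that vanishes on $(-\frac12, \frac12)$. Then $\Out$ is
uniform on $\{-1, 1\}$. Conditioning on $\Out = 1$ does not change the distribution of any $k^2 - 1$ coordinates.
So the theorem fails for densities with a gap. If instead the coordinates are uniform on $[-1, 1]$, then the
sign of $\Out$ is still almost surely the parity. So $I^\varepsilon$ cannot be replaced by $I$.
\end{exam}

\begin{exam}\label{clique} {\bf (A hidden pattern)}
Let the input neurons be the edges of the complete graph on $v$ vertices, let $\mu$ be uniform on $[-1, 1]^n$, and fix
$0 < \gamma < 1/2$. To sample from $\nu$, select each vertex independently with probability $\sigma := v^{-1/2 - \gamma}$,
sample from $\mu$, and replace $x_e$ by $|x_e|$ for all edges $e$ between selected vertices.
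This is the planted clique problem, and the following calculation is standard \cite{BHK, Hop}.
The density of $\nu$ is $\sum_G \sigma^{j(G)}\prod_{e \in G}\mathrm{sgn}(x_e)$, where $G$ ranges over sets of edges and
$j(G)$ is the number of vertices that $G$ covers. The products are orthonormal, and orthogonal to $\mcP_t$ if $|G| > t$.
On $j$ given vertices the number of $G$ with $|G| \leq t$ is at most
$\sum_{i \leq t} j^{2i}/i! \leq \sum_i (j^2t)^i/(i!)^2 \leq e^{2j\sqrt{t}}$. Hence
\[
\alpha_t(\nu, \mu)^2 \ \leq \ \sum_{j \geq 2}\big(v^{-2\gamma}e^{2\sqrt{t}}\big)^j \ \to \ 0
\quad \text{ if } t \leq (\gamma\log v)^2/4 \text{ and } v \to \infty.
\]
By Theorem~\ref{main}, NNs of a fixed design whose outputs under $\mu$ and $\nu$ are, with high probability,
separated by a fixed margin must have width $v^{\Omega(\log v)}$. This is optimal. The maximum, over all sets of
$\lceil 10\log_2 v\rceil$ vertices, of the minimum of the edges in the set has width $v^{O(\log v)}$. With high
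probability it is at least $0$ under $\nu$ and, by a union bound, at most $-1/2$ under $\mu$.
\end{exam}

\section{Proofs}

\subsection{Tracing a difference through the layers}

\begin{lem}\label{network is traceable}
For every $\varepsilon > 0$ there are $\delta > 0$ and $C_0$, depending only on $\varepsilon$, $\mfm$ and the design,
such that $\Out$ is $(\varepsilon, \delta, N^{C_0})$-traceable for every NN of width at most $N$.
\end{lem}

\noindent
{\bf Proof.}
We prove the same statement for the functions $v_b$, with $b$ in layer $i$, by induction on $i$.
For $i = 1$ they are coordinate functions and there is nothing to prove.

Let $b$ belong to layer $i \geq 2$. By (A3), $v_b(x) = F_i(q(x))$ where
$q_l(x) = g_i(v_{a_l}(x), E^\mcB(a_l, b))$ for $l \in [\ell]$, and $\ell \leq N$.
Suppose that $A \times B$ is $\varepsilon$-separated by $v_b$. Then the product of the closures of $q(A)$ and $q(B)$ is
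$\varepsilon$-separated by $F_i$. Apply Lemma~\ref{aggregation is traceable} to it with
$h := \delta_{F_i}(\varepsilon)/4$ and take inverse images under $q$.
This divides $A \times B$ into at most $(N + 1)^{4\mfm/h + 4 + c_0}$ rectangles, each of which is $2h$-separated by
some $q_l$.

As $g_i$ is uniformly continuous there is $\varepsilon' > 0$ such that $|v - v'| < \varepsilon'$ implies
$|g_i(v, w) - g_i(v', w)| < 2h$ for all $w$. So each of the rectangles is $\varepsilon'$-separated by some $v_{a_l}$.
We subdivide it by the induction hypothesis for $\varepsilon'$. Since $N + 1 \leq N^2$, the total number of rectangles
is bounded by a power of $N$ whose exponent depends only on $\varepsilon$, $\mfm$ and the design.
\hfill $\square$

\subsection{From rectangles to functions of low degree}

In the next lemma the functions are defined on $\Sigma^n$, where $\Sigma$ is $[-\mfm, \mfm]$, $\{0, 1\}$ or $\mbbR$.
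It is important that the inequality $U \geq 1_A$ holds at {\em every} point, since $\nu$ may be singular with respect
to $\mu$.

\begin{lem}\label{sandwich}
Let $(X, Y)$ be a random pair of points in $\Sigma^n$. Let $r \in \{2, 4\}$, $0 < \eta \leq 1$, $M \geq 1$ and
$A, B \subseteq \Sigma^n$. Suppose that the following hold.
\begin{enumerate}
\item $A \times B$ is a disjoint union of at most $M$ rectangles $A_l \times B_l$. For each $l$ there is a
$0/1$-valued function $u_l$ of a single coordinate such that $u_l = 1$ on $A_l$ and
$\mbbP\big(u_l(X) = 1 \text{ and } Y \in B_l\big) \leq \eta^r$.

\item There is a linear map $S$ from the bounded functions on $\Sigma^n$ to $\mcP_k$ such that
$\big\|(Sh)(X) - \mbbE(h(Y) \mid X)\big\|_r \leq \eta$ whenever $|h| \leq 1$.
\end{enumerate}
Then there is $U \in \mcP_{2k+1}$ such that $U \geq 1_A$ on $\Sigma^n$ and
\[
\big\| U(X) - \mbbP(Y \notin B \mid X)^2 \big\|_{r/2} \ \leq \ 7M\eta.
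\]
\end{lem}

\noindent
{\bf Proof.}
Let $P := S1_B$, $P_l := S1_{B_l}$ and $\gamma := 2M\eta$, and define
\[
R := M\sum_l u_l P_l^2 \qquad \text{ and } \qquad U := (1 - P)^2 + \gamma + \frac{R}{\gamma}.
\]
Then $U \in \mcP_{2k+1}$ and $U \geq 0$.

Let $x \in A$. The sets $B_l$ for which $x \in A_l$ partition $B$. As $S$ is linear and $u_l = 1$ on $A_l$, we get
\[
P(x) = \sum_{l \, : \, x \in A_l} P_l(x) = \sum_{l \, : \, x \in A_l} u_l(x)P_l(x).
\]
So $P(x)^2 \leq R(x)$ by the Cauchy--Schwarz inequality, and therefore
\[
U(x) \ \geq \ 1 - 2|P(x)| + \gamma + \frac{P(x)^2}{\gamma} \ \geq \ 1.
\]
This proves that $U \geq 1_A$.

For each $l$, the random variable $u_l(X)\,\mbbP(Y \in B_l \mid X)$ takes values in $[0, 1]$ and by~(1) it has
expectation at most $\eta^r$. So its $L^r$ norm is at most $\eta$. By~(2) it follows that
$\|u_l(X)P_l(X)\|_r \leq 2\eta$. As $u_l = u_l^2$ we get $\|R(X)\|_{r/2} \leq 4M^2\eta^2 = \gamma^2$, and hence
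\begin{equation}\label{first error}
\big\|U(X) - (1 - P(X))^2\big\|_{r/2} \ \leq \ 2\gamma \ = \ 4M\eta.
\end{equation}
Let $Z := \mbbP(Y \notin B \mid X)$. By~(2), $\|1 - P(X) - Z\|_r \leq \eta$, and so
$\|1 - P(X) + Z\|_r \leq 2 + \eta \leq 3$. H\"older's inequality gives
$\|(1 - P(X))^2 - Z^2\|_{r/2} \leq 3\eta$. Together with~\eqref{first error} this proves the lemma.
\hfill $\square$

\subsection{Small perturbations lower the degree}

Let $0 < \beta \leq 1/2$ and let $\xi$ be uniform on $[0, 1]^n$. Define $\xi'$ by adding to each coordinate of $\xi$ an
independent uniform number in $[-\beta, \beta]$, and reflecting the result in $0$ or $1$ if it falls outside $[0, 1]$.
Then $\xi'$ is uniform on $[0, 1]^n$ and $\|\xi - \xi'\|_\infty \leq \beta$.
Part~(a) of the next lemma suffices when $\alpha = 0$. Part~(b) is needed for general $\alpha$.

\begin{lem}\label{smoothing}
For every $k \geq 0$ there are linear maps $S_k$ and $S'_k$, from the bounded functions on $[0, 1]^n$ to $\mcP_k$,
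such that whenever $|h| \leq 1$,
\begin{itemize}
\item[(a)] $\big\|(S_kh)(\xi) - \mbbE(h(\xi') \mid \xi)\big\|_2 \leq (1 - \beta^2)^k$, and
\item[(b)] $\big\|(S'_kh)(\xi) - \mbbE(h(\xi') \mid \xi)\big\|_4 \leq \tau^k/(1 - \tau)$, where $\tau \in (0, 1)$
depends only on $\beta$.
\end{itemize}
\end{lem}

\noindent
{\bf Proof.}
Let $\lambda := 1 - \beta^2$. Let $K$ be the Markov operator that describes the step from $\xi_j$ to $\xi'_j$, and let
$K_0$ replace a function on $[0, 1]$ by its mean. The functions $\cos(\pi i u)$, $i \geq 0$, form an orthogonal basis of
$L^2[0, 1]$ and are eigenfunctions of $K$. For $i \geq 1$ the eigenvalue is $(\sin s)/s$ with $s = \pi i\beta$.
Its absolute value is at most $1 - s^2/8$ if $s \leq 2$, and at most $1/2$ otherwise. So it is at most $\lambda$.

For complex $z$ let $T_z := (K_0 + z(K - K_0))^{\otimes n}$. Then $(T_1h)(\xi) = \mbbE(h(\xi') \mid \xi)$.
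Expanding the tensor product gives
\[
T_zh = \sum_{i=0}^n z^ih_i,
\]
where the $h_i$ are mutually orthogonal and depend linearly on $h$. Moreover $h_i \in \mcP_i$, since in each term of
$h_i$ all but $i$ coordinates have been integrated out. We have two bounds:
\begin{align}
&\|T_zh\|_2 \leq 1 \quad \text{ if } |z| \leq 1/\lambda, \label{disc}\\
&|T_zh| \leq 1 \text{ everywhere} \quad \text{ if } z \in [0, 1]. \label{slit}
\end{align}
The first holds as each factor of $T_z$ is then a contraction of $L^2[0, 1]$, and the second as each factor is then a
Markov operator. By~\eqref{disc}, $\sum_i \lambda^{-2i}\|h_i\|_2^2 \leq 1$. So (a) holds with
$S_kh := \sum_{i \leq k} h_i$.

For (b), consider the domain $D := \{z : |z| < 1/\lambda\} \setminus [0, 1]$. For $z \in D$ let $\sigma_z$ be the
harmonic measure of $D$ at $z$, restricted to the outer circle, and let $s(z) > 0$ be its total mass.
All boundary points of $D$ are regular for the Dirichlet problem, so $s(z) \to 0$ uniformly as $z$ approaches $[0, 1]$.
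Choose a convex open set $\Omega$ with $[0, 1] \subseteq \Omega \subseteq \{z : |z| < 1/\lambda\}$ such that
$s \leq 1/2$ on $\Omega \setminus [0, 1]$. It depends only on $\beta$.

For fixed $u \in [0, 1]^n$ the function $z \mapsto \log|T_zh(u)|$ is subharmonic or identically $-\infty$, and
by~\eqref{slit} it is at most 0 on $[0, 1]$. So for $z \in D$ we have
$\log|T_zh(u)| \leq \int \log|T_\zeta h(u)| \, d\sigma_z(\zeta)$, and Jensen's inequality gives
\[
|T_zh(u)|^{2/s(z)} \ \leq \ \frac{1}{s(z)}\int |T_\zeta h(u)|^2 \, d\sigma_z(\zeta).
\]
Integrating over $u$ and using~\eqref{disc} we get $\|T_zh\|_{2/s(z)} \leq 1$. Together with~\eqref{slit} this shows that
\begin{equation}\label{L4}
\|T_zh\|_4 \leq 1 \quad \text{ for all } z \in \Omega.
\end{equation}

Let $\varphi$ be a conformal map of the open unit disc onto $\Omega$ with $\varphi(0) = 0$. Let
$w_0 := \varphi^{-1}(1)$ and $\tau := |w_0|$. Expand $T_{\varphi(w)}h = \sum_{j \geq 0} w^jf_j$.
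Since $\varphi(w)^i$ vanishes to order $i$ at 0, $f_j$ is a linear combination of the $h_i$ with $i \leq j$, with
coefficients that do not depend on $h$. Cauchy's integral formula and~\eqref{L4} give $\|f_j\|_4 \leq 1$.
So (b) holds if $S'_kh$ is the real part of $\sum_{j \leq k} w_0^jf_j$.
\hfill $\square$

\subsection{Proof of Theorem~\ref{main}}

\begin{prop}\label{general}
For every $\delta > 0$ there are $C_1, c_1 > 0$, depending only on $\delta$, $\Delta$, $\theta$ and $\omega$, such that the
following holds. Let $f$ be $(\varepsilon, \delta, M)$-traceable, where $M \geq 1$. Let $\mu$ satisfy (A4), let $t \geq 1$
and suppose that $\alpha := \alpha_t(\nu, \mu) < \infty$. Then, for every $I \subseteq \mbbR$,
\[
\nu(f \in I) \ \leq \ p + \alpha\sqrt{p} + (1 + \alpha)C_1Me^{-c_1t}, \quad \text{ where } \ p := \mu(f \in I^\varepsilon).
\]
\end{prop}

\noindent
{\bf Proof.}
Choose $\beta \in (0, 1/2]$ such that $\omega(\beta) < (1 - \theta)\delta$, and let $\xi$, $\xi'$ and $\tau$ be as in
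Lemma~\ref{smoothing}. Let $Q : [0, 1]^n \to [-\mfm, \mfm]^n$ be the map defined by the recursion in (A4), and put
$X := Q(\xi)$ and $Y := Q(\xi')$. Both have distribution $\mu$. By (A4),
$\|X - Y\|_\infty \leq \omega(\beta) + \theta\|X - Y\|_\infty$, so
\begin{equation}\label{close}
\|X - Y\|_\infty < \delta.
\end{equation}
Let $G_j(x)$ be the Lebesgue measure of $\{u \in [0, 1] : Q_j(u, x_{\pa(j)}) \leq x_j\}$ and let $G := (G_1, \ldots, G_n)$.
Each $G_j$ is defined on all of $[-\mfm, \mfm]^n$ and depends on at most $\Delta + 1$ coordinates.
As $Q_j$ is strictly increasing in its first argument, $G(X) = \xi$. So conditioning on $X$ is the same as conditioning on
$\xi$.

Let $k := \lfloor (t - 1)/(2\Delta + 2) \rfloor$ and $\eta := \tau^k/(1 - \tau)$. There are $C_1, c_1 > 0$, depending only
on $\tau$ and $\Delta$, such that $7\eta \leq C_1e^{-c_1t}$. If $\eta > 1$ the claim is trivial, so assume that
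$\eta \leq 1$. Define
\[
Sh := \big(S'_k(h \circ Q)\big) \circ G.
\]
Then $S$ is linear and takes values in $\mcP_{k(\Delta + 1)}$. By Lemma~\ref{smoothing}(b) it satisfies
condition~(2) of Lemma~\ref{sandwich}, with $r = 4$ and $k(\Delta + 1)$ in place of $k$.

Let $A := \{x : f(x) \in I\}$ and $B := \{y : f(y) \notin I^\varepsilon\}$. Then $A \times B$ is $\varepsilon$-separated by
$f$. So it is a disjoint union of at most $M$ rectangles $A_l \times B_l$, each $\delta$-separated by some coordinate $j_l$.
Let $u_l(x) := 1$ if $x_{j_l}$ belongs to the closure of $\{x'_{j_l} : x' \in A_l\}$, and $u_l(x) := 0$ otherwise.
If $u_l(X) = 1$ and $Y \in B_l$ then $|X_{j_l} - Y_{j_l}| \geq \delta$, which contradicts~\eqref{close}.
So condition~(1) of Lemma~\ref{sandwich} holds as well.

The lemma gives $U \in \mcP_t$ such that $U \geq 1_A$ and $\|U(X) - Z^2\|_2 \leq 7M\eta$, where
$Z := \mbbP(Y \notin B \mid X)$. As $0 \leq Z \leq 1$ and $\mbbE Z = p$, we get
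\[
\mbbE_\mu U \leq p + 7M\eta \qquad \text{ and } \qquad
(\mathrm{Var}_\mu U)^{1/2} \leq \|U(X)\|_2 \leq \sqrt{p} + 7M\eta.
\]
By~\eqref{alpha}, $\nu(A) \leq \mbbE_\nu U \leq p + \alpha\sqrt{p} + (1 + \alpha)7M\eta$.
\hfill $\square$

\medskip

\noindent
By Lemma~\ref{network is traceable} we can apply the proposition to $f = \Out$ with $M = N^{C_0}$.
Let $c := c_1/2$. Since $N \geq 2$, there is $C$ such that $C_1N^{C_0}e^{-c_1t} \leq e^{-ct}$ whenever $t \geq C\log N$.
This proves Theorem~\ref{main}.

\subsection{Proof of Corollary~\ref{explanation}}

Choose $\eta > 0$ such that $\eta + \alpha\sqrt{\eta} \leq \varepsilon/2$.
For (a), apply Theorem~\ref{main} with $\varepsilon/2$ in place of $\varepsilon$ to $I = \{s : |s - \psi| > \varepsilon\}$,
and increase $C$ so that $(1 + \alpha)e^{-ct} \leq \varepsilon/2$ for all $t \geq C\log 2$.

For (b) we use the following case of \cite[Theorem~1.1]{Aus}. Let $\mu_0$ be a probability measure whose support is a
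compact interval, and fix a modulus of continuity and $\varepsilon_1 > 0$. Then there is $\kappa$ such that, for all $n$ and
all $f$ with this modulus with respect to $\|\cdot\|_\infty$, there is $J \subseteq [n]$ with $|J| \leq \kappa$ and
$\|f - \mbbE_Jf\|_{L^1(\mu_0^n)} < \varepsilon_1$. Here $\mbbE_J$ integrates out the coordinates that are not in $J$.

By Definition~\ref{aggregation} and induction on the layers, $\Out$ has a modulus of continuity that depends only on the
design. Take $\varepsilon_1 := \eta\varepsilon/2$, let $J$ be as above for $\Out$, and let $H := \mbbE_J\Out$ and
$f := \Out - H$. Then $\mu(|f| > \varepsilon/2) \leq \eta$ by Markov's inequality.

We show that $f$ is traceable. As $H$ has the same modulus of continuity as $\Out$, there is $\delta' > 0$, depending only on
$\varepsilon$ and the design, such that $\|x_J - y_J\|_\infty \leq 3\delta'$ implies $|H(x_J) - H(y_J)| \leq \varepsilon/4$.
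Divide $[-\mfm, \mfm]$ into $m := \lceil 2\mfm/\delta' \rceil$ intervals of length at most $\delta'$.
Given a rectangle that is $\varepsilon/2$-separated by $f$, split both factors according to the intervals that contain the
coordinates in $J$. This gives at most $m^{2\kappa}$ rectangles. Consider one of them.
If for some $j \in J$ its two intervals have distance at least $\delta'$, then it is $\delta'$-separated by the coordinate
$j$. Otherwise $\|x_J - y_J\|_\infty \leq 3\delta'$ for all its members $(x, y)$. Then it is $\varepsilon/4$-separated by
$\Out$, and we subdivide it by Lemma~\ref{network is traceable}.
So $f$ is $(\varepsilon/2, \min(\delta, \delta'), m^{2\kappa}N^{C_0})$-traceable, where $\delta$ and $C_0$ are given by that
lemma for $\varepsilon/4$.

Proposition~\ref{general}, with $I = \{s : |s| > \varepsilon\}$, now gives
\[
\nu(|f| > \varepsilon) \ \leq \ \varepsilon/2 + (1 + \alpha)C_1m^{2\kappa}N^{C_0}e^{-c_1t}.
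\]
This is at most $\varepsilon$ if $t \geq C\log N$ and $C$ is large enough.
\hfill $\square$

\subsection{Proof of Theorem~\ref{formulas}}

Let $0 < p < q < 1$. Let $X_j$ and $Y_j$ be the indicators of $\xi_j \leq p$ and $\xi_j \leq q$, where the $\xi_j$ are
independent and uniform on $[0, 1]$. Then $X_j \leq Y_j$, and their correlation is
\[
\lambda(p, q) := \sqrt{\frac{p(1 - q)}{q(1 - p)}}.
\]
The functions $\chi^p_J(x) := \prod_{j \in J}\big((x_j - p)/\sqrt{p(1 - p)}\big)$, for $J \subseteq [n]$, form an orthonormal
basis with respect to the distribution of $X$, and similarly for $q$ and $Y$. Moreover,
$\mbbE(\chi^q_J(Y) \mid X) = \lambda(p, q)^{|J|}\chi^p_J(X)$.
Let $S$ map $\chi^q_J$ to $\lambda(p, q)^{|J|}\chi^p_J$ if $|J| \leq k$, and to 0 otherwise. By Parseval's identity,
condition~(2) of Lemma~\ref{sandwich} holds with $r = 2$ and $\eta = \lambda(p, q)^k$.

Let $A := \Phi^{-1}(1)$ and $B := \Phi^{-1}(0)$. For a rectangle of Lemma~\ref{classical}(a) with index $j$ take
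$u_l(x) := x_j$. As $X_j = 1$ and $Y_j = 0$ is impossible, condition~(1) holds.
The resulting $U \in \mcP_{2k+1}$ has the same expectation at $X'$ as at $X$. Hence
\begin{equation}\label{one side}
\mbbP\big(\Phi(X') = 1\big) \ \leq \ \mbbE U(X) \ \leq \ \pi_q(\Phi) + 7M\lambda(p, q)^k.
\end{equation}
For $q = (1 + \varepsilon)p$ we have $\lambda(p, q)^2 \leq 1/(1 + \varepsilon)$, which gives the upper bound.
For the lower bound, interchange $\wedge$ and $\vee$ in $\Phi$, negate all bits, and apply~\eqref{one side} with
$1 - p$ and $1 - p/(1 + \varepsilon)$ in place of $p$ and $q$. Again $\lambda^2 \leq 1/(1 + \varepsilon)$.
\hfill $\square$

\begin{rem}\label{depth} {\bf (Generalization to a growing number of layers)}
Suppose that every $F_i$ is 1-Lipschitz with respect to $\|\cdot\|_\infty$, as averages and order statistics are, and that
every $g_i$ is 1-Lipschitz in its first argument. Let $\varepsilon \leq 1$ and use $h = \varepsilon/(4\rho)$ at every step of
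the proof of Lemma~\ref{network is traceable}. Each layer then reduces the separation by only $2h$. So $\Out$ is
$(\varepsilon, \varepsilon/2, M)$-traceable with $\log M = O(\mfm\rho^2\varepsilon^{-1}\log N)$.
Let $\mu$ be uniform on $[-\mfm, \mfm]^n$ and let $\alpha_t(\nu, \mu) = 0$. The proof of Proposition~\ref{general}, with
$\beta = \varepsilon/(8\mfm)$, $r = 2$ and Lemma~\ref{smoothing}(a), gives
\[
\nu(\Out \in I) \ \leq \ \mu(\Out \in I^\varepsilon) + 7M(1 - \beta^2)^{\lfloor (t-1)/2 \rfloor}.
\]
The last term is at most $\varepsilon$ for some $t = O(\mfm^3\rho^2\varepsilon^{-3}\log N)$, with an absolute implied constant.
So polylogarithmic independence suffices even for polylogarithmically many layers.
\end{rem}

\begin{rem}\label{gaussian} {\bf (Generalization to Gaussian inputs with arbitrary correlations)}
Let $X$ be any Gaussian vector in $\mbbR^n$ whose coordinates have variance at most 1, and let every $t$ coordinates of $X'$
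have the same joint distribution as in $X$. Extend $\Out$ to $\mbbR^n$ by first truncating each coordinate to
$[-\mfm, \mfm]$. Then there are $C, c > 0$, depending only on $\varepsilon$, $\mfm$ and the design, such that
\[
\mbbP\big(\Out(X') \in I\big) \ \leq \ \mbbP\big(\Out(X) \in I^\varepsilon\big) + e^{-c\sqrt{t}}
\quad \text{ if } t \geq C(\log N)^2.
\]
To see this, let $k := \lfloor (t - 1)/2 \rfloor$, $\lambda := 1 - k^{-1/2}$ and $a := \mbbE X$. Let
$Y := a + \lambda(X - a) + \sqrt{1 - \lambda^2}\,(\tilde{X} - a)$, where $\tilde{X}$ is an independent copy of $X$.
By Mehler's formula, the map $h(X) \mapsto \mbbE(h(Y) \mid X)$ multiplies the Hermite component of degree $i$ by $\lambda^i$.
Let $S$ keep the components of degree at most $k$, which are polynomials in the coordinates of $X$. Then condition~(2) of
Lemma~\ref{sandwich} holds with $r = 2$ and error $\lambda^k \leq e^{-\sqrt{k}}$.
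Truncation does not increase distances, so Lemma~\ref{network is traceable} remains true on $\mbbR^n$, and we may assume that
$\delta \leq 1$. As $X_j - Y_j$ is a centered Gaussian variable with variance at most $2k^{-1/2}$, we have
$\mbbP(|X_j - Y_j| \geq \delta) \leq 2e^{-\delta^2\sqrt{k}/4}$.
So, with $A$, $B$ and $u_l$ as in the proof of Proposition~\ref{general}, both conditions hold for
$\eta := 2e^{-\delta^2\sqrt{k}/8}$. The error is at most $7N^{C_0}\eta$, which gives the claim.
\end{rem}

\end{document}
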